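# Bregman Range Search and Kernel Summation with a Square-Root Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We give worst-case guarantees for range search and kernel summation under an arbitrary Bregman divergence in fixed dimension $D$. For any fixed $0<\delta\le 1$, preprocessing $n$ points in time $O(n^{1+\delta})$ allows approximate range queries over any commutative semigroup to be answered in time $O(n^{1-\gamma})$, for fixed error. Here $\gamma=\Omega(\delta/(\sqrt D\log^{3/2}2D))$, whereas the classical methods save an exponent of order $1/D$. The same bounds hold for kernel density estimates with relative error $\varepsilon$, up to a factor $\log^{D+2}(1/\varepsilon)$, and for exact range reporting, up to the output size. The algorithms run on a real RAM with access to the generator and its gradient. They need no assumption on curvature, spread or bandwidth, but their constant factors depend on $D$ and $\delta$ and are not explicit. They rest on a decomposition of any nonnegative matrix of rank $r$ into disjoint blocks of nonnegative rank at most $r$. For the LogDet divergence we show that $\gamma=O(1/\sqrt D)$ is necessary in the semigroup model with at most quadratic storage.

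## 1 Introduction

Many statistical procedures add up a quantity over the database points near a query. Neighbor counts, kernel density estimates and kernel regression are examples. The "$n$-body" methods [14] speed up such sums by dividing the database into a few groups, each of which can be discarded, accepted whole, or summarized. The groups must be disjoint, or points are counted twice.

Cayton [9] brought this style of pruning to Bregman divergences, with kernel summation and related tasks as the motivation. He asked for run-time guarantees, for dual-tree methods, and for statistical algorithms built on them. Fast algorithms are now known for divergences that satisfy regularity conditions. For an arbitrary divergence, the available guarantee comes from treating a Bregman ball as a halfspace one dimension higher. With subquadratic storage, this gives query time $n^{1-\Theta(1/D)}$.

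That reduction discards one fact: a divergence is never negative. We show that this fact alone changes the saving from $1/D$ to about $1/\sqrt D$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix $D\ge1$ and $0<\delta\le1$, and put $\gamma=c\delta/(\sqrt D\log^{3/2}2D)$. Let $d_f$ be any Bregman divergence on an open convex subset of $\mathbb R^D$, and let $X$ be a set of $n$ points in that subset. The following hold deterministically on a real RAM that evaluates $f$, $\nabla f$ and $\exp$ at unit cost.*

*(a) Let the points have weights in a commutative semigroup with unit-cost addition. After $O(n^{1+\delta})$ preprocessing, a query $(q,t,\varepsilon)$ with $t\ge0$ and $0<\varepsilon\le1$ is answered in time $O(n^{1-\gamma}\varepsilon^{-(D+2)})$. The answer is the total weight of a set $S\subset X$ with*
$$X\cap B_f(q,t)\subset S\subset B_f(q,(1+\varepsilon)t).$$

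*(b) Let the points have values $v_x\in[-1,1]$, let $0<\varepsilon\le1/2$, and put $\ell=\log^{D+2}(1/\varepsilon)$. After $O(n^{1+\delta}\ell)$ preprocessing, for any $q$ and any bandwidth $h>0$, the sum $\sum_x v_xe^{-d_f(x,q)/h}$ is computed in time $O(n^{1-\gamma}\ell)$ with error at most $\varepsilon\sum_xe^{-d_f(x,q)/h}$.*

*(c) After $O(n^{1+\delta})$ preprocessing, the $k$ points inside a query ball, or the $k$ points outside it, are reported exactly in time $O(n^{1-\gamma}+k)$. An exact nearest neighbor is found in time $O(n^{1-\gamma})$.*

*The implied constants depend only on $D$ and $\delta$. The same statements hold with the arguments of $d_f$ exchanged.*

In particular, $n$ kernel sums over $n$ points can be evaluated to inverse-polynomial accuracy in total time $n^{2-\Omega(1/(\sqrt D\log^{3/2}2D))}$. Section 5 shows that, for fixed $\delta$, the exponent in (a) is optimal in the semigroup model up to the factor $\log^{3/2}2D$. These results are asymptotic. They improve on the classical bounds once $D$ exceeds a threshold depending on $\delta$, which we have not computed.

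Parts (a) and (b) follow from a statement about nonnegative matrices. A *block* of a finite set $P$ is a subset $Q\subset P$ together with a map $a:Q\to\mathbb R^r_{\ge0}$.

**Theorem 2.** *Fix $r\ge2$ and $0<\delta\le1$, and put $\gamma=c'\delta/(\sqrt r\log^{3/2}2r)$ for a suitable absolute constant $c'>0$. Given a set $P$ of $n$ vectors in $\mathbb R^r$, one can build blocks of total size $O(n^{1+\delta})$, in that much time on a real RAM, with the following property. Given any $y$ with $\langle p,y\rangle\ge0$ for all $p\in P$, one can find in time $O(n^{1-\gamma})$ a list of blocks that partition $P$, and for each listed block $(Q,a)$ a vector $b\in\mathbb R^r_{\ge0}$, such that*
$$\langle p,y\rangle=\langle a(p),b\rangle\qquad\text{for all }p\in Q.$$

Within a block the divergence is thus a sum of $D+2$ nonnegative products. There is no cancellation, and ordinary range trees finish the job. The main difficulty is to obtain blocks that are both few and disjoint, for arbitrary real coordinates.

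## 2 Background

We recall the definitions, the earlier work, and the standard tools that we use.

**Definition 1.** *Let $f$ be strictly convex and differentiable on an open convex subset of $\mathbb R^D$. Its Bregman divergence is $d_f(x,q)=f(x)-f(q)-\langle\nabla f(q),x-q\rangle$. The ball $B_f(q,t)$ is $\{x: d_f(x,q)\le t\}$.*

The usual lifting [8] writes $d_f(x,q)=\langle\bar x,\bar q\rangle$ in $\mathbb R^{D+2}$, where
$$\bar x=(x,\,f(x),\,1),\qquad \bar q=(-\nabla f(q),\,1,\,\langle\nabla f(q),q\rangle-f(q)).$$
With storage $m$, it gives range counting in time about $n/m^{1/(D+1)}$ [22] and reporting in time about $n/m^{1/\lceil D/2\rceil}+k$ [21]. For exact halfspace counting, a saving of order $1/D$ is optimal in the semigroup model [6]. The approximate ranges in Theorem 1(a) follow Arya and Mount [5].

Abdullah, Moeller and Venkatasubramanian [3] and Abdelkader *et al.* [2] obtain polylogarithmic approximate nearest neighbor queries, with bounds that depend on structural constants of the divergence. Pham and Wagner [23] adapt Kd-trees to decomposable divergences. Amizadeh, Thiesson and Hauskrecht [4] give a variational dual-tree method. The closest result to part (b) that we know is due to Gupta *et al.* [15]. They evaluate softmax attention in dimension $D$ in time about $n^{2-1/D}$ by combining Taylor expansion with range searching. We use the same combination inside each block.

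Square roots of the dimension have appeared in related settings. Squaring a linear equation turns point–hyperplane incidence into a halfspace problem of quadratically larger dimension [10, 11]; we use this in Section 5. Lovett [19] and Hunter *et al.* [17] find constant submatrices of relative size $2^{-\tilde O(\sqrt r)}$ in Boolean, and more generally bounded nonnegative integer, matrices of rank $r$. Those results need entries on a common scale. Our tangent directions are suggested by the tangent space count for neighborly embeddings [18].

We use the following results, along with range trees, John's ellipsoid theorem and Carathéodory's theorem.

**Partition theorem** [20]. *For fixed $k$ and $T\le n$, any $n$ points in $\mathbb R^k$ can be divided into $\Theta(T)$ classes, with sizes within a factor two of each other, each enclosed in a simplex, so that every hyperplane crosses $O(T^{1-1/k})$ simplices. For constant $T$ this takes linear time.*

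**Net theorem** [16]. *For a probability measure and a family of sets of VC-dimension $v$, a random sample of size $O((v/\rho)\log(2/\rho))$ meets every set of measure above $\rho$, with probability at least $1/2$.* Such a sample is a *$\rho$-net*.

**Isotropic position** [7, 12]. *Let $\nu$ be a probability measure on finitely many vectors in $\mathbb R^r$, any $r$ of which are independent, with all masses below $1/r$. There is an invertible $S$ such that $y'=Sy/\|Sy\|$ satisfies $\mathbb E\,y'y'^{\top}=I/r$.*

## 3 Range search with disjoint covers

This section derives Theorems 1 and 2 from a covering theorem, which is proved in Section 4.

Let $\mathcal X,\mathcal Y$ be finite sets with probability measures $\mu,\nu$. A *pattern of rank $r$* is a set $\{(x,y):\langle u_x,v_y\rangle<0\}$, where $u_x,v_y\in\mathbb R^r$ and no product is zero. A *rectangle* $A\times B$ has *area* $\mu(A)\nu(B)$. A *cover* of a set of pairs is a family of **pairwise disjoint** rectangles whose union contains the set. Its *weight* is $\sum(\text{area})^{1-\beta}$, where
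$$\beta=\beta(r)=\frac{c_0}{\sqrt r\,\log^{3/2}2r}$$
and $c_0$ is a small absolute constant.

**Theorem 3.** *For all $r$ and $m$ there is $p_0>0$ such that every union $Z$ of $m$ patterns of rank $r$ has a cover of weight at most $1$, in each rectangle of which $Z$ has density at least $p_0$.*

If $Z$ has measure $p$, every rectangle of this cover has area at most $p/p_0$. Hence
$$\sum(\text{area})^{1-\beta/2}\le(p/p_0)^{\beta/2}.\tag{1}$$

### 3.1 The tree

Let $P\subset\mathbb R^r$, $\beta=\beta(r+1)$ and $\gamma=\delta\beta/2$. Each node of the tree owns a subset of $P$. At a node, we apply the partition theorem with a large constant number $T$ of classes. Clipping the simplices to a bounding box encloses each class in a polytope with $O(1)$ vertices. We also choose one representative point from each class.

A halfspace *touches* a class if it contains a vertex of its polytope. It is *light* if there is no polytope all of whose vertices it contains. A light halfspace touches $O(T^{1-1/r})$ classes, and a halfspace containing no representative is light. The *type* of a list of $r$ light halfspaces records the vertices that each one contains. There are $T^{O(1)}$ types.

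**Claim 1.** *For $T$ large in terms of $r$ and $\delta$, one can choose children, each a union of classes, as follows. Let $\alpha_j$ be the fraction of the node's points in child $j$. Then $\sum_j\alpha_j^{1+\delta}\le1/2$. Moreover, each type is served by pairwise disjoint children that contain every class it touches and satisfy $\sum\alpha_j^{1-\gamma}\le1/2$.*

*Proof.* Let $\mu$ be uniform on the classes and $\nu$ uniform on the types not yet served. After a slight shift of the halfspaces, touching is a union of $O(1)$ patterns of rank $r+1$. It has measure $O(T^{-1/r})$. By (1) it has a cover with $\sum(\text{area})^{1-\beta/2}\le\zeta$, where $\zeta=O(T^{-\beta/(2r)})$.

For each rectangle $A\times B$, put $s=\nu(B)^{1/\delta}$. Split $A$ into $O(1+\mu(A)/s)$ groups $G$, each a single class or of measure at most $s$. The groups that are not single classes satisfy $\sum\mu(G)^{1+\delta}\le\mu(A)\nu(B)$. By concavity,
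$$\nu(B)\sum_G\mu(G)^{1-\gamma}=O\big(\nu(B)(\mu(A)^{1-\gamma}+\mu(A)s^{-\gamma})\big)=O\big((\text{area})^{1-\beta/2}\big).$$
Make every group a child. The groups assigned to one type are disjoint because the rectangles are. By Markov's inequality, half of the types have $\sum\mu(G)^{1-\gamma}=O(\zeta)$; declare these served.

After $O(\log T)$ rounds all types are served. Storing each single class only once, we have $\sum\mu(G)^{1+\delta}=O(\zeta\log T+T^{-\delta})$. A group holds at most a fraction $2\mu(G)$ of the points, so both bounds follow for large $T$. $\square$

The children depend only on a set system of constant size and are found by exhaustive search in constant time. We recurse until nodes have constant size. If node $v$ owns $n_v$ points, then $\sum_vn_v^{1+\delta}\le2n^{1+\delta}$, so the tree is built in time $O(n^{1+\delta})$.

A search that enters only the children serving one type at each node has $\sum n_v^{1-\gamma}\le2n^{1-\gamma}$ over the nodes it visits. It therefore visits $O(n^{1-\gamma})$ nodes.

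### 3.2 Search algorithms

*Proof of Theorem 2.* At each node, compute a finite generating set for the cone of vectors that are nonnegative on the representatives. Each generator $v$ defines a light halfspace $\{p:\langle p,v\rangle<0\}$. For every list $v_1,\dots,v_r$ of generators, store a block consisting of the node's points outside the children that serve the list. Give it the coordinates $a_i(p)=\langle p,v_i\rangle$, which are nonnegative there. A node stores $O(1)$ blocks.

A query $y$ lies in the cone. By Carathéodory's theorem, $y=\sum_ib_iv_i$ with $b\ge0$ for one of the lists. Output the corresponding block with this $b$, and recurse on the children serving the list. At a leaf, output each point $p$ as a block with $a(p)=(1,0,\dots,0)$ and $b=(\langle p,y\rangle,0,\dots,0)$. The blocks that are output partition $P$. $\square$

*Proof of Theorem 1.* Take $P=\{\bar x:x\in X\}$ and $r=D+2$. To exchange the arguments of $d_f$, exchange the two liftings. We absorb factors of $\log n$ by halving $\delta$ and decreasing $c$.

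*(c)* To minimize $\langle p,y\rangle$ at a node, let $t$ be its minimum over the representatives. The halfspace $\{\langle p,y\rangle<t\}$ is light, and we recurse on the children serving it. This finds the nearest neighbor.

To report the points in a halfspace, recurse in the same way whenever the halfspace is light. Otherwise it contains a whole class, and we scan the node. The scanned nodes are disjoint, and a constant fraction of each is output. They cost $O(k)$ in total. A ball and its complement both lift to halfspaces.

*(a)* Store each block in a range tree on its coordinates $a(p)$, and apply Theorem 2 to $\bar q$. For $t>0$, put $j_i=\lfloor ra_i(p)b_i/(\varepsilon t)\rfloor$ and accept $p$ when $\sum_ij_i\le r/\varepsilon$. Every point with $\langle a(p),b\rangle\le t$ is accepted, and every accepted point has $\langle a(p),b\rangle\le(1+\varepsilon)t$. The accepted set is a disjoint union of $O(\varepsilon^{-r})$ boxes, each summed in time $O(\log^rn)$. For $t=0$, one box suffices.

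*(b)* Find $d_0=\min_xd_f(x,q)$ by (c). The numbers $s_x=(d_f(x,q)-d_0)/h$ are nonnegative and linear in $\bar x$, so Theorem 2 applies. Also $\sum_xe^{-s_x}\ge1$, so it suffices to make an error of $\varepsilon/n$ in each $e^{-s_x}$.

Let $\Lambda=\lceil\log(n/\varepsilon)\rceil$. In each block, discard the points outside the box $\{a_ib_i\le\Lambda\text{ for all }i\}$, since they have $e^{-s_x}\le e^{-\Lambda}$. Inside the box $s_x\le r\Lambda$, so the Taylor polynomial of degree $\lceil e^2r\Lambda\rceil$ is within $e^{-\Lambda}$ of $e^{-s_x}$. This polynomial has $O(\Lambda^r)$ monomials in $a$. A range tree storing the moments $\sum v_xa(\bar x)^\alpha$ returns its sum over the box. Finally, multiply by $e^{-d_0/h}$. $\square$

The proof of (b) uses only that the exponent is a linear function of the stored vector. It therefore evaluates softmax attention within the same bounds, regardless of the magnitudes of the keys and queries.

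## 4 Covering sparse patterns

We now prove Theorem 3. Call the pairs in a pattern *conflicts*. When conflicts are rare, a query is nonnegative on most points near one of its conflicts. It should then be nearly orthogonal to the tangent directions there. If there are $K$ such directions, we can divide the queries and gain an exponent of about $K/r$, or divide the points and gain about $1/K$. One of the two is at least about $1/\sqrt r$.

The proof is by induction on $r$, for every fixed $\beta\le\beta(r)$. Put $L=\log2r$ and
$$K_0=\max(1,\;C_1\beta rL^3),$$
where $C_1$ is the absolute constant in Claim 7. We choose $c_0$ so that $\beta(K_0+1)\le1/10$ for all $r$. Implied constants may depend on $r$, except in Claim 7.

### 4.1 Passing to the limit

The coordinates may involve many unrelated scales. To handle these we work in an ultrapower of $\mathbb R$, using transfer, countable saturation and Loeb measure [13].

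Sets and maps are internal unless defined by a limiting condition. A set is *null* if its measure is infinitesimal and *positive* otherwise. "Finite" means standard finite, and the parameters $\eta,\theta,T,N$ are standard. A *countable partition* consists of countably many disjoint internal *pieces*, and may omit a set of Loeb measure zero.

A *system* consists of hyperfinite indexed sets $\mathcal X,\mathcal Y$ of $r$-dimensional vectors, with probability measures $\mu,\nu$, such that no product is zero and $Z=\{(x,y):\langle x,y\rangle<0\}$ is null. For a set $Z'$ of pairs, $\|Z'\|$ is the infimum of the standard parts of the weights of its finite covers. We call $Z'$ *small* if $\|Z'\|=0$. Sets $A\subset\mathcal X$ and $B\subset\mathcal Y$ are *linked* if $Z\cap(A\times B)$ is not small.

We use three simple facts.

**(U)** If $Z_1,\dots,Z_n$ have covers with $N_i$ rectangles and weights $w_i$, their union has a cover of weight at most $\sum_i4^{N_1+\dots+N_{i-1}}w_i$. Its size is bounded in terms of the $N_i$. Indeed, the sides of the earlier rectangles form a grid with at most $4^{N_1+\dots+N_{i-1}}$ cells, and we intersect the $i$th cover with each cell not yet covered. In particular, adding a small set does not change $\|\cdot\|$.

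**(P)** If both sides have countable partitions and $Z'$ meets every product of pieces in a small set, then $Z'$ is small. Indeed, finitely many pieces cover all but measure $\eta$ of each side, and the remaining pairs lie in two rectangles of area at most $\eta$.

**(S)** A positive set mapped into a $k$-dimensional space, with infinitesimal point masses, can be divided into $O(T)$ classes of relative mass at most $1/T$ so that each hyperplane *splits* $O(T^{1-1/k})$ classes. To split a class is to have points of it strictly on both sides. For this, replace points by copies in proportion to their masses, apply the partition theorem, and assign each point to the class of a random copy. The class masses concentrate because the point masses are infinitesimal.

**Claim 2.** *In every system, $Z$ is small.*

*Proof of Theorem 3 from Claim 2.* There is $p_0>0$ such that every union of $m$ patterns with measure below $p_0$ has a cover of weight below $1$. Otherwise an ultraproduct of counterexamples would contradict Claim 2 and (U). Now take a cover of minimum weight. Its weight is at most $1$. A rectangle of density below $p_0$ could be replaced by a lighter cover, by conditioning the measures on that rectangle. $\square$

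It suffices to show that $\|Z\|<1$ in every system. Indeed, the supremum of $\|Z\|$ over systems is then some $s<1$. If it were $1$, transfer would give for each $i$ a finite instance of measure at most $1/i$ with no cover of size at most $i$ and weight at most $1-1/i$. Their ultraproduct would have $\|Z\|=1$. A positive rectangle is itself a system, so improving each rectangle of a cover gives $\|Z\|\le s\|Z\|$.

For $r=1$, the set $Z$ consists of two null rectangles. From now on, let $r\ge2$ and **assume that $\|Z\|=1$**.

By (P), every positive set is linked to some piece of any countable partition of the other side. Otherwise we could discard it and reduce the weight. For the same reason all point masses are infinitesimal, since the conflicts of a point of positive mass form a null rectangle.

Perturb the vectors, preserving signs, so that any $r$ on either side are independent. Apply dual linear maps to the two sides and rescale, so that all vectors have unit length and $\nu$ is isotropic. Write $\lambda(A,B)=\max_{A\times B}|\langle x,y\rangle|$.

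**Claim 3.** *Let $A,B$ be linked and $\lambda=\lambda(A,B)$. Suppose that $\lambda(A',B')\ge2\tau\lambda$ for all positive $A'\subset A$ and $B'\subset B$, where $\tau>0$. Then no bilinear form $M$ of rank below $r$ is within $\tau^2\lambda/10$ of $\langle x,y\rangle$ throughout $A\times B$.*

*Proof.* Divide $A$ by (S). For each $y$, the two hyperplanes $\langle x,y\rangle=\pm\tau\lambda$ split classes of total mass $O(T^{-1/r})$. If the set of pairs with $|\langle x,y\rangle|<\tau\lambda$ were positive, then for large $T$ we would get a positive rectangle with $\lambda(A',B')\le\tau\lambda$. Since $Z$ is null, it follows that $\langle x,y\rangle\ge\tau\lambda$ for almost all pairs.

Suppose that $M$ exists. After discarding a null part of $B$, some $x_0\in A$ has $\langle x_0,y\rangle\ge\tau\lambda$ for all $y\in B$. Put
$$M'(x,y)=M(x,y)-tM(x_0,y),$$
with $t\in[\tau/4,\tau/2]$ chosen so that no entry vanishes. This matrix has rank below $r$. On conflicts it is at most $0.1\tau^2\lambda-0.225\tau^2\lambda<0$. Almost everywhere it is at least $0.9\tau\lambda-0.55\tau\lambda>0$. By induction on $r$, the set $Z\cap(A\times B)$ is small, a contradiction. $\square$

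**Claim 4.** *Let $\varphi$ be a real Loeb measurable function on $\mathcal Y$. Suppose that for each $\eta>0$ both sides have countable partitions such that, for every piece $A$ of $\mathcal X$, the essential oscillation of $\varphi$ on the union of the pieces linked to $A$ is at most $\eta$. Then $\varphi$ is constant almost everywhere.*

*Proof.* Otherwise choose $s$ with $b=\nu(\varphi<s)\in(0,1)$ and $\nu(\varphi=s)=0$. The pieces on which $\varphi<s-\eta$ have total measure tending to $b$ as $\eta\to0$. Those on which $\varphi>s+\eta$ have total measure tending to $1-b$. No piece of $\mathcal X$ is linked to pieces of both kinds. So $Z$ lies in two rectangles with disjoint sides, apart from a set of arbitrarily low weight. Hölder's inequality gives
$$\|Z\|\le\max_{0\le a\le1}\big[(ab)^{1-\beta}+((1-a)(1-b))^{1-\beta}\big]\le\big(b^{(1-\beta)/\beta}+(1-b)^{(1-\beta)/\beta}\big)^\beta<1.\qquad\square$$

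### 4.2 Sheets

For a set $B$ of unit vectors, let $\operatorname{hull}(B)=\operatorname{conv}(B\cup-B)$. Let $w_i(B)$ be the least $w$ such that $B$ is within distance $w$ of a subspace of dimension $i-1$. Thus $w_1=1$ and $w_{r+1}=0$, and $w_r(B)$ is the inradius of $\operatorname{hull}(B)$.

A *scale* is a sequence of positive hyperreals with $\epsilon_1\le1/2$ and $\epsilon_{j+1}\le\epsilon_j^2$. A positive number is *moderate* if it is at least some $\epsilon_j$, and *negligible* otherwise.

Let $\omega_j>0$ be the minimum of $1/2$ and the values of $w_r$ on all sets of measure at least $1/j$, on either side. The *natural scale* is $\epsilon_j=\omega_j^{2^j}$. In this scale, every positive set has moderate $w_r$.

**Definition 2.** *A positive set $B$ is a sheet of dimension $m$ and thickness $\epsilon$, for moderate $\epsilon$, if two conditions hold. Every positive subset of $B$ has $w_m\ge\epsilon$. For every moderate $\epsilon'$, the set $B$ has a countable partition into $\epsilon'$-pieces, meaning sets with $w_{m+1}\le\epsilon'$. A sheet of dimension $r$ is called full.*

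For any scale, each side has a countable partition into sheets. To see this, let $S_{i,j}$ be a countable union of sets with $w_i\le\epsilon_j$, chosen to have maximum Loeb measure. The sets $\big(\bigcap_lS_{m+1,l}\big)\setminus S_{m,j}$, over all $m$ and $j$, cover almost everything. Their positive internal subsets are sheets, and Loeb measure is inner regular.

**Claim 5.** *Let $A\subset\mathcal X$ and $B\subset\mathcal Y$ be sheets of thickness $\epsilon$, not both full. Let $A',B'$ be linked $\epsilon'$-pieces of them, with $\epsilon'\le\epsilon/2$. Then $\lambda(A',B')=O(\epsilon'/\epsilon^4)$. If $V$ is a subspace within $\epsilon'$ of $B'$, with the dimension of the sheet $B$, then $\|P_Vx\|=O(\epsilon'/\epsilon^5)$ for all $x\in A'$.*

*Proof.* Let $B''\subset B'$ be positive and let $\mathbb B$ be the unit ball. The projection of $\operatorname{hull}(B'')$ to $V$ has inradius at least $\epsilon-\epsilon'\ge\epsilon/2$. Hence
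$$B'\cup(\mathbb B\cap V)\subset(2/\epsilon)\operatorname{hull}(B'')+(3\epsilon'/\epsilon)\mathbb B,\tag{2}$$
and likewise for positive $A''\subset A'$. Writing $\lambda=\lambda(A',B')$, we get $\lambda\le(4\lambda(A'',B'')+9\epsilon')/\epsilon^2$.

So either $\lambda\le18\epsilon'/\epsilon^2$, or Claim 3 applies with $\tau=\epsilon^2/16$. In the second case, projecting the sheet that is not full gives a form of rank below $r$ with error $\epsilon'$. Therefore $\epsilon'>\tau^2\lambda/10$. This proves the first bound, and (2) gives the second. $\square$

If $B$ is full, then $\lambda(A',B)\ge\epsilon$ for every nonempty $A'$. Taking $\epsilon'$ small and using (P), we see that a full sheet is linked only to full sheets. Apply Claim 4 to the indicator of the full sheets. It follows that, in any scale, either all sheets on both sides are full or none is.

**Claim 6.** *In the natural scale, no sheet is full.*

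*Proof.* Suppose that some full sheet has thickness $\epsilon$. This number is infinitesimal, because the sheet has positive subsets in caps of arbitrarily small standard radius. In the scale $(\epsilon^{2^j})$ the same set is still a full sheet. So all sheets in that scale are full.

Fix $\eta>0$. Call a positive set $B$ *stable* if $\operatorname{hull}(B')\supset\epsilon^\eta\operatorname{hull}(B)$ for all positive $B'\subset B$. Passing to a subset that violates this multiplies the volume of the hull by $O(\epsilon^\eta)$. Inside a full sheet, the volumes are bounded below by a fixed power of $\epsilon$. Thus every positive set contains a stable set, and both sides have countable partitions into stable sets.

Let $A,B$ be stable and linked, and let $\lambda=\lambda(A,B)$. Claim 3 applies with $2\tau=\epsilon^{2\eta}$. Take singular values of the inner product with respect to the John ellipsoids of the two hulls. The least of them is $\Omega(\epsilon^{4\eta}\lambda)$, since otherwise dropping it would contradict Claim 3. With $\circ$ denoting the polar body, this means
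$$\Omega(\epsilon^{4\eta})\,\lambda\operatorname{hull}(A)^\circ\subset\operatorname{hull}(B)\subset\lambda\operatorname{hull}(A)^\circ.$$
Let $A^*$ be $\operatorname{hull}(A)^\circ$ rescaled to circumradius $1$. Since $\operatorname{hull}(B)$ also has circumradius $1$,
$$\epsilon^{5\eta}A^*\subset\operatorname{hull}(B)\subset\epsilon^{-5\eta}A^*.\tag{3}$$

Fix a unit vector $h$, and let $\varphi(y)$ be the standard part of $\log|\langle h,y\rangle|/\log\epsilon$. By stability and (3), $\varphi$ has essential oscillation $O(\eta)$ on the union of the pieces linked to $A$. Claim 4 shows that $\varphi$ is constant. Isotropy gives $\langle h,y\rangle^2\ge1/(2r)$ on a positive set, so the constant is $0$.

Since $h$ was arbitrary, every positive subset of $\mathcal Y$ has $w_r\ge\epsilon^\eta$, for every $\eta>0$. By (3), each stable $A$ has $w_r(A)\ge\epsilon^{6\eta}$, as polarity preserves the ratio of inradius to circumradius. Every positive subset of $\mathcal X$ then has $w_r\ge\epsilon^{7\eta}$. As $\eta$ is arbitrary, every term of the natural scale exceeds $\epsilon$. But $\epsilon$ is moderate. $\square$

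From now on we use the natural scale. Countable saturation gives one more fact.

**(C)** Let $Z(\pi,\epsilon)$ be an internal family of sets of pairs, with parameter $\pi$, that is small for every $\pi$ and every negligible $\epsilon$. Then for each $\eta>0$ there are $N$ and a moderate $\epsilon$ such that every $Z(\pi,\epsilon)$ has a cover of size at most $N$ and weight at most $\eta$.

Otherwise, the conditions "$0<\epsilon\le\epsilon_j$, and $Z(\pi,\epsilon)$ has no cover of size at most $j$ and weight at most $\eta$" could be met for all $j$ at once.

### 4.3 Many tangent directions

The next claim concerns ordinary finite sets. Its proof uses matrix multiplicative weights [26], as in the online learning of quantum states [1]. The updates are chained over several accuracies in the manner of [24].

**Claim 7.** *Let $\nu$ be isotropic on unit vectors in $\mathbb R^r$. For each $x$, let $P_x$ be an orthogonal projection of rank $K\ge K_0$. The set of pairs with $\|P_xy\|^2\le1/(20r)$ has a cover of weight at most $1-1/(32r^2)$, whose size is bounded in terms of $r$.*

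*Proof.* Let $\kappa=K/r$. Under $\mu\times\nu$, the mean of $\|P_xy\|^2$ is $\kappa$. Integrating the tail shows that for some $t\in[\kappa/2,1]$,
$$\theta:=\Pr(\|P_xy\|^2\ge t)\ge\frac{\kappa}{4tL}\ge\frac1{8r^2}.$$
Put $J=\lceil\log_2r\rceil$ and $q_j=(2r)^{-2^{j+4}}$. Put $\tau_0=t/10$, and $\tau_j=t/(10J)$ for $1\le j\le J+1$.

*Short descriptions of $y$.* Let $g(x)=\min(\|P_xy\|^2,t)$. We maintain a positive definite matrix $\sigma$ of trace one, initially $I/r$, and predict $g(x)$ by $\min(\operatorname{tr}P_x\sigma,t)$.

Stage $j$, for $0\le j\le J$, continues while the prediction errs by more than $\tau_j$ on a set of $\mu$-measure above $q_j$. These error sets are Boolean combinations of $O(1)$ halfspaces in the matrix $P_x$. They therefore have a fixed $q_j$-net, of size $q_j^{-O(1)}$. Choose an erring $x$ from this net, and write $p=\|P_xy\|^2$ and $s=\operatorname{tr}P_x\sigma$. Update
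$$\sigma\leftarrow\frac{\exp(\log\sigma+\xi P_x)}{\operatorname{tr}\exp(\log\sigma+\xi P_x)},\qquad \xi=\operatorname{sign}(p-s)\frac{\tau_j}{4t}.$$

The potential $-y^\top(\log\sigma)y$ is nonnegative and starts at $\log r$. An error implies $|p-s|>\tau_j$ and $s\le t+|p-s|$. By the Golden–Thompson inequality, the potential drops by at least
$$\xi p-\log(1+(e^\xi-1)s)\ge\xi(p-s)-\xi^2s\ge\tau_j^2/(8t).$$
So there are $O(L/t)$ updates in stage $0$, and $O(L^3/t)$ in all.

Let $W_j$ be the list of updates through stage $j$, and let $g_j$ be the resulting prediction. Let $W_{J+1}$ also include a unit vector $y'$ within $\tau_{J+1}/2$ of $y$, taken from a fixed set of size $e^{O(rL)}$. Put $g_{J+1}(x)=\min(\|P_xy'\|^2,t)$, which is everywhere within $\tau_{J+1}$ of $g$.

Write $|W_j|$ for the number of possible values of $W_j$. Since $\log(1/q_J)\ge rL$,
$$\log|W_0|=O(L^2/t),\qquad\log|W_{j+1}|=O\big((L^3/t)\log(1/q_j)\big).$$
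We have $\kappa\ge C_1\beta L^3$. For a large absolute constant $C_1$, this gives $|W_0|^\beta\le e^{\theta/8}$ and $|W_{j+1}|^\beta\le q_j^{-1/4}$.

*The cover.* The set $E_j=\{x:|g_j-g_{j+1}|>\tau_j+\tau_{j+1}\}$ is determined by $W_{j+1}$ and has measure at most $2q_j$. The set $E=\{x:g_0\le0.8t\}$ is determined by $W_0$. Use the rectangles
$$E\times\{W_0=w\},\qquad\big(E_j\setminus(E\cup E_0\cup\dots\cup E_{j-1})\big)\times\{W_{j+1}=w\}\quad(0\le j\le J).$$
They are disjoint, because each description determines the earlier ones.

If $\|P_xy\|^2\le1/(20r)$, then $g_{J+1}(x)\le0.2t$. If also $x$ lies in no $E_j$, then $g_0(x)\le0.6t$. So the rectangles cover the required pairs.

The rectangles of the first kind have total area at most $1-\theta+q_0$. By concavity, the weight of the cover is at most
$$e^{\theta/8}(1-\theta+q_0)^{1-\beta}+\sum_jq_j^{-1/4}(2q_j)^{1-\beta}\le e^{-\theta/2}+4\sqrt{q_0}\le1-\theta/4.\qquad\square$$

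**Claim 8.** *Let $x\mapsto F_x$ assign subspaces of dimension $K\ge K_0$, and let $\epsilon$ be negligible. Then $\{(x,y):\|P_{F_x}y\|\le\epsilon\}$ is small. The same holds with the sides exchanged.*

*Proof.* Let $A\times B$ be a positive rectangle. Let $S$ put $\nu$, conditioned on $B$, in isotropic position, and let $\sigma_{\min},\sigma_{\max}$ be its extreme singular values.

By isotropy, a positive set of $y\in B$ has $|\langle Sy,e\rangle|\ge\|Sy\|/\sqrt{2r}$, where $e$ is the left singular vector for $\sigma_{\min}$. These $y$ satisfy $\|Sy\|\le\sqrt{2r}\,\sigma_{\min}$. They therefore lie within $\sqrt{2r}\,\sigma_{\min}/\sigma_{\max}$ of a hyperplane through the origin. Hence $\sigma_{\min}/\sigma_{\max}$ is moderate.

Replace $y$ by $Sy/\|Sy\|$ and $F_x$ by $S^{-\top}F_x$. Projections grow by a factor of at most $\sigma_{\max}/\sigma_{\min}$, so negligible ones remain negligible. By Claim 7, the part of our set in $A\times B$ has a cover of weight at most $(1-1/(32r^2))(\text{area})^{1-\beta}$. Thus every cover can be improved by a fixed factor, and the infimum is zero. $\square$

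**Claim 9.** *Every sheet $B\subset\mathcal Y$ has dimension below $K_0$.*

*Proof.* Suppose not, and let $A$ be a sheet linked to $B$. Fix $\eta>0$. Claim 8 and (C) give a moderate $\epsilon^*$ such that $\{(x,y):\|P_{V_y}x\|\le\epsilon^*\}$ has a cover of weight at most $\eta$, for every assignment $y\mapsto V_y$ of subspaces with the dimension of $B$.

Choose finitely many $\epsilon'$-pieces covering all but measure $\eta$ of $A$ and of $B$. Let $V_y$ be the subspace approximating the piece containing $y$. By Claims 5 and 6, for a sufficiently small moderate $\epsilon'$, all pairs in linked pieces have $\|P_{V_y}x\|\le\epsilon^*$. Thus $\|Z\cap(A\times B)\|\le\eta+2\eta^{1-\beta}$. As $\eta$ is arbitrary, $A$ and $B$ are not linked. $\square$

### 4.4 Few tangent directions

Let $B\subset\mathcal Y$ be positive and let $Z'\subset Z\cap(\mathcal X\times B)$. Let $U$ be a subspace of dimension $k$, with $1\le k\le K_0+1$, such that any $k$ points of $\mathcal X$ have independent projections to $U$.

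A vector $H\in U^\perp$ is *ambiguous* for a set if the sign of $\langle H,\cdot\rangle$ is not constant on it. A *test* assigns to each $x$ a distribution on $U^\perp$. Given a test and a finite partition of $B$ into classes, the *ambiguity* of $(x,y)$ is the probability that a vector drawn for $x$ is ambiguous for the class of $y$.

Consider the following hypothesis.

**(H)** For all $\eta,\theta>0$ there are a finite partition of $B$ and a number $N_1$ such that, for every test, the pairs of $Z'$ with ambiguity above $\theta$ have a cover of size at most $N_1$ and weight at most $\eta$.

**Claim 10.** *If (H) holds, then $Z'$ is small.*

*Proof.* We first show that there is $\theta_0>0$, depending only on $r$ and $k$, with the following property.

> Given a finite partition of $B$ into classes $\Delta$, a finite partition $\mathcal P$ of $\mathcal X$, and $\zeta>0$, there are a test and sets $E_\Delta\subset\mathcal X$ as follows. Each $E_\Delta$ has relative measure at most $1/100$ in every positive cell of $\mathcal P$. The conflicts $(x,y)$ with ambiguity at most $\theta_0$, and with $x\notin E_\Delta$ for the class $\Delta$ of $y$, have a finite cover of weight at most $\zeta$.

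We call this construction a *run*.

*The tree of a run.* Let $T$ be a large constant and $\rho=T^{-2/k}$. Starting from the cells of $\mathcal P$, apply (S) repeatedly to the projections on $U$, to a finite depth $n$. Discard null nodes.

At each node $C$, choose a $\rho$-net $R_C$ for halfspaces with respect to $\mu$ conditioned on $C$. Its size $N\ge k$ depends only on $r$ and $\rho$. A random sample shows that its points may be taken distinct, each in conflict with only a null set of queries. Discard these queries too.

For a $k$-set $I\subset R_C$ and a point $x$, let $x^I$ be the unique vector in $x+\operatorname{span}I$ that is orthogonal to $U$. The test for $x$ chooses uniformly a nonleaf node $C\ni x$, a $k$-set $I\subset R_C$, and $z\in R_C\cup\{x\}$. It returns $z^I$.

Put $\theta_0=1/\big(4(N+1)\binom Nk\big)$. If $(x,y)$ has ambiguity at most $\theta_0$, then at least $3n/4$ of these nodes are *clean*: none of their vectors $z^I$ is ambiguous for the class of $y$.

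*Replacing queries by vectors in two flats.* Fix a representative $y_\Delta$ of each class. For $y\in\Delta$ and a node $C$, consider the pointed cone
$$\{(a,u)\in\mathbb R\times U:\ a\ge0,\ \langle ay+u,z\rangle\ge0\text{ for all }z\in R_C\}.$$
It contains $(1,0)$. This point is a nonnegative combination of at most $k+1$ extreme generators $(a,u)$, scaled so that $a\in\{0,1\}$. Any $x$ in conflict with $y$ has $\langle ay+u,x\rangle<0$ for one of them.

We turn each generator into a *candidate* $\ell\in ay_\Delta+U$. If $a=0$, put $\ell=u$. If $a=1$, then $y+u$ vanishes on some $k$-set $I\subset R_C$, and we let $\ell$ be the vector of $y_\Delta+U$ that vanishes on $I$. In this case, for all $z$,
$$\langle y+u,z\rangle=\langle y,z^I\rangle,\qquad\langle\ell,z\rangle=\langle y_\Delta,z^I\rangle.$$
Replace any candidate that is negative somewhere on $R_C$ by zero, with $a=0$. Pad the list with zeros to length $k+1$.

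The list depends only on $y$ and $C$. Each candidate is negative on at most a fraction $\rho$ of $C$. If $C$ is clean for a conflict $(x,y)$, the displayed identities show that some candidate is negative on $x$.

*Few queries reach a child.* We define multipliers $m_C(y)$, equal to $1$ at the roots. At a node $C$, for each class $\Delta$, draw $y\in\Delta$ with probability proportional to $m_C(y)\nu(y)$. Then draw a uniformly random candidate $\ell$ from its list.

Call $x\in C$ *special for $\Delta$* if $\Pr(\langle\ell,x\rangle<0)>\sqrt\rho$. At most a fraction $\sqrt\rho$ of $C$ is special. A candidate *hits* a child $C'$ if it is negative on a nonspecial point of $C'$. A query hits $C'$ if one of its candidates does.

Fix $a$, and let $\alpha(C')$ be the probability that $\ell$ has this value of $a$ and hits $C'$. Take two independent such candidates $\ell,\ell'$, with witnesses $x,x'\in C'$. Unless $\ell'$ is negative on $x$ or $\ell$ is negative on $x'$, the vector $\ell-\ell'\in U$ is negative on $x$ and positive on $x'$. It then splits $C'$. As the witnesses are not special,
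$$\alpha(C')^2\le2\sqrt\rho+\Pr(\ell-\ell'\in U\text{ and splits }C').$$
Average over the children according to their measures. By (S), the average of $\alpha^2$ is $O(T^{-1/k})$. So the average probability that the random query hits a child is at most $1/\Lambda$, where $\Lambda=\Omega(T^{1/(2k)})$.

Set $m_{C'}(y)=\Lambda m_C(y)$ if $y$ hits $C'$, and $m_{C'}(y)=m_C(y)$ otherwise. The sum of $\mu(C)\int m_C\,d\nu$ over a level at most doubles from one level to the next.

Let $E_\Delta$ consist of the points that are special for $\Delta$ at more than $n/4$ levels. Its relative measure in each cell of $\mathcal P$ is at most $4\sqrt\rho$, which is at most $1/100$ for large $T$.

Now take a conflict with ambiguity at most $\theta_0$ and $x\notin E_\Delta$. The query hits the child containing $x$ at $n/2$ or more levels. The pair is therefore covered by the disjoint rectangles
$$C\times\{y:m_C(y)\ge\Lambda^{n/2}\},\qquad C\text{ a leaf}.$$
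Their total area is at most $(2/\sqrt\Lambda)^n$, and their number is at most $|\mathcal P|\,(O(T))^n$. By concavity, their weight is at most
$$|\mathcal P|^\beta\Big(O\big(T^{\beta-(1-\beta)/(4k)}\big)\Big)^n.$$
The exponent of $T$ is negative because $\beta k\le1/10$. Fix $T$ so that the base is below $1$, and take $n$ large. This completes the run.

*Repeating the run.* Fix $\eta>0$ and apply (H) with $\theta=\theta_0/4$. Perform $s$ runs. In each, let $\mathcal P$ be generated by all sets $E_\Delta$ from the earlier runs. For a fixed $\Delta$, the points that lie in at least $s/2$ of its sets $E_\Delta$ have measure at most $2^s100^{-s/2}=5^{-s}$.

Let the final test be the uniform mixture of the $s$ tests. Divide $Z'$ into three parts.

1. Pairs with ambiguity above $\theta$ for the mixture. These have a cover of size at most $N_1$ and weight at most $\eta$.
2. Pairs for which $x$ lies in at least $s/2$ of the sets belonging to the class of $y$. One rectangle per class covers these. Choose $s$ so that their weight is at most $4^{-N_1}\eta$.
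3. The remaining pairs. Each has ambiguity above $\theta_0$ in at most $s/4$ runs, so it is covered by some run. Choose the successive values of $\zeta$ so that the runs contribute at most $\eta$ in (U). This is possible because $N_1$, the number of classes, and the sizes of the earlier covers are already known.

Thus $\|Z'\|\le3\eta$. $\square$

*Proof of Claim 2.* Fix a sheet $B\subset\mathcal Y$, of dimension $m<K_0$. We prove by downward induction on $K$ that
$$Z'=\{(x,y)\in Z:\ y\in B,\ \|P_{F_x}y\|\le\epsilon\}$$
is small for every assignment of $K$-dimensional subspaces $F_x$ and every negligible $\epsilon$. For $K\ge K_0$ this follows from Claim 8, and for $K=r$ the set is empty. The case $K=0$, together with (P), shows that $Z$ is small. This contradicts $\|Z\|=1$.

Let $K<\min(K_0,r)$. By the Cauchy–Binet formula, each $F_x$ projects onto some $K$-dimensional coordinate subspace with least singular value $\Omega(1)$. Dividing $Z'$ into finitely many parts, we may assume that this coordinate subspace is the same throughout. Enlarge it to dimension $K+1$ and perturb it generically to obtain $U$.

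Every unit vector $H\in U^\perp$ makes an angle $\Omega(1)$ with the relevant subspaces $F_x$. Hence
$$\|P_{F_x+\operatorname{span}H}\,y\|=O\big(\|P_{F_x}y\|+|\langle H,y\rangle|\big).\tag{4}$$
By Claim 10, it remains to verify (H). Fix $\eta$ and $\theta$. The zero vector is never ambiguous, so we may assume that tests return unit vectors.

The net theorem gives a number $N$, depending only on $r$ and $\theta$, with the following property. For any test, any threshold $\epsilon^*$ and any $x$, there are $H_x^1,\dots,H_x^N\in U^\perp$ such that
$$\Pr(|\langle H,y\rangle|\le\epsilon^*)>\theta/2\quad\Longrightarrow\quad\min_i|\langle H_x^i,y\rangle|\le\epsilon^*.$$
For any $N$ maps $H^i$ and negligible $\epsilon^*$, the pairs of $Z'$ satisfying the right side form a small set, by (4), the induction hypothesis and (U). By (C), there are a moderate $\epsilon^*$ and a number $N_0$, independent of the maps, such that these pairs have a cover of size at most $N_0$ and weight at most $\eta/2$.

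Choose finitely many $(\epsilon^*/4)$-pieces of $B$, leaving a remainder of arbitrarily low measure. The remainder is one class, covered by one rectangle. Project each piece to its $m$-dimensional subspace and divide it into classes by (S).

Suppose that $|\langle H,y\rangle|>\epsilon^*$ and $H$ is ambiguous for the class of $y$. Then one of the hyperplanes $\langle H,\cdot\rangle=\pm\epsilon^*/2$ splits the projected class. For each $x$, only $O(T^{1-1/m}/\theta)$ classes per piece are split in this way with probability above $\theta/2$. Cover the corresponding pairs with one rectangle per class. By concavity, the weight per piece is
$$O_\theta\big(T^{\beta-(1-\beta)/m}\big).$$
This tends to zero with $T$, since $\beta(m+1)<1$.

Choose the remainder, and then $T$, so that these rectangles have total weight at most $4^{-N_0}\eta/2$. Every pair of $Z'$ with ambiguity above $\theta$ is now covered. Neither the partition nor the bounds on the numbers of rectangles depend on the test. So (U) gives (H). $\square$

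## 5 A lower bound

In the semigroup model, a data structure stores the sums of certain subsets of the database. It answers a query by adding stored sums whose subsets together form a valid answer. Its storage is the number of subsets, and the cost of a query is the number used. The structure of Theorem 1(a) has this form.

The LogDet divergence is generated by $f(X)=-\log\det X$ on positive definite matrices of order $k+1$. Its dimension is $D=(k+1)(k+2)/2$.

**Theorem 4.** *Fix $k>12$ and $\varepsilon>0$. For large $n$, there are $n$ points such that every semigroup structure for $(1+\varepsilon)$-approximate LogDet range search with storage at most $n^2$ has worst-case query cost $\Omega(n^{1-12/k})$.*

*Proof.* By [25, Theorem 1.7], there are $N$ points and $N$ hyperplanes in $\mathbb R^k$ with $\Omega(N^{2-4/k})$ incidences, such that no $s$ points lie on $s$ common hyperplanes. Here $s$ depends only on $k$. Take $N=n^3$ and keep the $n$ points of highest degree. This leaves $\Omega(n^{4-12/k})$ incidences.

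Represent points and hyperplanes by unit vectors $x,y\in\mathbb R^{k+1}$, so that incidence means $\langle x,y\rangle=0$. Put
$$X=xx^\top+\tau I,\qquad Y=(\tau^{-1}yy^\top+I)^{-1}.$$
Then
$$d_f(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-(k+1)=\langle x,y\rangle^2/\tau+t_\tau,$$
where $t_\tau=O(\log(1/\tau))$ does not depend on $x$ or $y$. For small $\tau$, the only valid answer to the query $(Y,t_\tau)$ is the set of incident points.

A stored subset with at least $s$ points can be used by fewer than $s$ of these queries. Such subsets account for at most $sn^3$ incidences in total. The remaining $\Omega(n^{4-12/k})$ incidences are supplied fewer than $s$ at a time, and there are only $n^3$ queries. $\square$

## 6 Conclusion

For an arbitrary Bregman divergence in fixed dimension $D$, and storage $n^{1+\delta}$ with fixed $0<\delta\le1$, approximate semigroup range search has worst-case query exponent $1-\tilde\Theta(1/\sqrt D)$. The upper bound extends to accurate kernel summation and to exact reporting with additive output cost.

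Several questions remain. The upper and lower bounds on the saving differ by a factor $\log^{3/2}2D$, which comes entirely from Claim 7. The saving also vanishes as $\delta\to0$, so we obtain nothing new for linear space. Finally, the compactness argument gives no explicit constants. A direct construction of the disjoint covers would be the first step toward a practical dual-tree method with these guarantees.
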